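# On the Necessity of Sample Extraction in Differentiable Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient descent with fine enough precision can simulate any sample-based learner, but the known simulations copy training examples into the weights. We ask whether this can be avoided, and count the examples that an observer of the weights can reconstruct exactly.

For polynomial-time learners it can be avoided. Full-batch gradient descent (GD) on a polynomial-size neural network simulates any such learner while revealing, in effect, only its output, the labels, and a short hash of each input. This needs no cryptographic assumption, and the only secret randomness is the data itself.

For general learners it cannot be avoided, and we determine the price. Consider learning a random class of $2^d$ functions on $n$-bit inputs with polynomial resources. Optimizing over all models, batch sizes and precisions, the number of exposed examples is $\Theta(d)$ for mini-batch SGD and $\Theta(\max\{d-n,0\})$ for full-batch GD, up to additive logarithmic terms. The output of a sample-based learner for the same class exposes essentially nothing.

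## 1 Introduction

Extending a result of Abbe and Sandon (2020), Abbe, Kamath, Malach, Sandon and Srebro (2021), henceforth AKMSS, proved that mini-batch stochastic gradient descent ($\mathsf{bSGD}$) and full-batch gradient descent ($\mathsf{fbGD}$) are as powerful as $\mathsf{PAC}$ learning when gradients are precise enough. The proof goes through *sample extraction*. Averaged gradients are used to read off individual examples, these are stored in the weights, and the $\mathsf{PAC}$ learner is run on the copies. AKMSS remark that such extraction is undesirable where privacy matters.

It is not clear that the copies are needed. Parities cannot be learned from statistical queries, yet the sum modulo 2 of a batch of parity examples is a new, correctly labeled example. A learner can work with such sums without isolating any summand. This leads to our question:

> **Can gradient descent match sample-based learning without exposing its training examples? If not, how many must it expose?**

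The observer we have in mind sees the weights after every step, as does the server in federated learning with ideal secure aggregation.

Many attacks recover data from the gradients of particular or maliciously chosen models (Zhu et al., 2019; Pasquini et al., 2022; Boenisch et al., 2023), and Elkordy et al. (2022) bound the information that an aggregated update carries about one user. Our question concerns the *best* model, designed to protect its data. Another line of work finds tasks on which the output of every accurate learner with limited data must retain information about that data (Brown et al., 2021; Attias et al., 2024; Feldman et al., 2025; see also Levi and Dagan, 2026). In our tasks the output need retain nothing, so all exposure is due to learning through gradients. Communication lower bounds (Steinhardt et al., 2016) force each example to contribute many bits, but do not say whether summation can hide those bits.

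**Our Contributions.** We first show that $\mathsf{fbGD}$ can run any efficient learner on examples that stay hidden. Next we show that it can learn any class of $2^d$ nearly uncorrelated functions, efficiently learnable or not, while exposing about $d-n$ examples, and none when $d$ is slightly below $n$. This is optimal for almost every class: once $d$ exceeds $n$ by a logarithmic term, every successful gradient method exposes $\Omega(d-n)$ examples. Finally, $\mathsf{bSGD}$, which uses each batch once, must expose $\Omega(d)$ examples as soon as $d$ is super-logarithmic. Below the threshold $d=n$, reusing the data is therefore what makes it possible to protect it.

**The Role of Computation.** The results of AKMSS take the same form for bounded and unbounded computation. Here the two settings differ. Training examples can keep secrets for one another and jointly evaluate a circuit, one gate per example. But each example holds only $n$ secret bits, and this is too little to identify a generic function among many more than $2^n$ candidates.

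## 2 Learning Paradigms and Exposure

We use the definitions of AKMSS. Inputs lie in $\mathcal X=\{0,1\}^n$, examples lie in $\mathcal Z=\mathcal X\times\{0,1\}$, and the loss is $\frac12(\hat y-y)^2$. We write $X(S)$ for the set of inputs in a sample $S$.

**Differentiable Learning.** A gradient method consists of an almost everywhere differentiable model $f_w$ with $p$ parameters, a random initialization $w^{(0)}$, a stepsize $\gamma>0$, and a precision $\rho$ with $1/\rho\in\mathbb N$. It makes $T$ updates $w^{(t+1)}=w^{(t)}-\gamma g_t$. To form $g_t$, the per-example gradients are clipped entrywise to $[-1,1]$ and averaged over a batch. A *valid rounding* $g_t\in\rho\mathbb Z^p$ is any vector within $3\rho/4$ of this average in every coordinate.

A $\mathsf{bSGD}$ method draws a fresh batch of $b$ examples from the source $\mathcal D$ at each step. An $\mathsf{fbGD}$ method uses the same batch throughout. In both cases $S$ denotes all the examples used. The error $\mathrm{err}(\mathcal A,\mathcal D)$ is the expected population loss of $f_{w^{(T)}}$ under the worst valid roundings. A method has *size* at most $s$ if
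$$s\ \ge\ \max\{\,n+1,\ |S|,\ Tp\lceil\log_2(2/\rho+1)\rceil\,\}.$$
Polynomial size thus permits exponentially fine precision.

In an $\mathsf{fbGD}^\sigma_{\mathsf{NN}}$ method the model is a neural network with all weights trainable. Its activation is the two-stage ramp of AKMSS: $\sigma(u)$ equals $-2$, $u+1$, $0$, $u$, $2$ on the five intervals with breakpoints $-3,-1,0,2$. A $\mathsf{PAC_{TM}}(m,r,\mathrm{TIME})$ algorithm maps $m$ examples and $r$ random bits to a predictor, given as a circuit, in time $\mathrm{TIME}$.

**Exposure.** An *attack* is a randomized map from the trajectory $(w^{(0)},\dots,w^{(T)})$ to a list $L\subseteq\mathcal X$ with $|L|\le|S|$.

**Definition 1.** The *exposure* of $\mathcal A$ on $\mathcal D$ is $\mathrm{expo}(\mathcal A,\mathcal D)=\sup\mathbb E\,|L\cap X(S)|$. The supremum is over all attacks, which may depend on $\mathcal A$ and $\mathcal D$.

To fix the trajectory in this definition, we round to the nearest multiple of $\rho$, with ties going up, and treat undefined per-example gradients as zero. In our constructions there is only one valid rounding. For uniform inputs, an attack that knows $\mathcal D$ but ignores the trajectory scores at most $|S|^22^{-n}$.

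**Random Classes.** For $c:\mathcal X\to\{0,1\}$, let $\mathcal D_c$ be the law of $(x,c(x))$ with $x$ uniform. A *random class* consists of $N=2^d$ independent uniformly random functions $c_1,\dots,c_N$. A method *learns* a class if its error is at most $1/100$ on every $\mathcal D_{c_j}$. Statements about random classes assume that $n$ is large, $n<s\le2^{n/16}$ and $d\le s$.

A class is *separated* if any two members agree on at most a $\frac12+\frac1{8(d+n)}$ fraction of inputs. By Hoeffding's inequality, a random class is separated with probability at least $1-2^{-n-1}$. In a separated class and for $\lambda\le n$, the probability that some wrong function is consistent with $d+\lambda$ examples is at most
$$2^d\Big(\tfrac12+\tfrac1{8(d+n)}\Big)^{d+\lambda}\le 2^{1-\lambda}.\tag{1}$$
Outside this event a consistent learner outputs the target itself, which says nothing about the sample.

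## 3 Main Results: Exposure of $\mathsf{fbGD}$ and $\mathsf{bSGD}$

Our theorem has four parts. The first says that efficient learners can be simulated without extraction.

Let $h:\mathcal X\to\{0,1\}^\lambda$ be a pairwise independent hash function. We call $h(x)$ the *fingerprint* of $x$, and $(h(x),y)$ the *tag* of $(x,y)$. For a sample-based learner $\mathcal A$, let $\beta_\lambda(\mathcal A,\mathcal D)$ be the largest probability, over $i$, with which its $i$-th training input can be guessed from its output, $h$, and the tags of its examples.

**Theorem 1a ($\mathsf{PAC_{TM}}$ to $\mathsf{fbGD}$ without extraction).** *For every $\mathsf{PAC_{TM}}(m,r,\mathrm{TIME})$ algorithm $\mathcal A$ and every $\lambda\le n$, there is an $\mathsf{fbGD}^\sigma_{\mathsf{NN}}$ method $\mathcal A'$, with size and $1/\rho$ at most $P=\mathrm{poly}(n,m,r,\mathrm{TIME})$, such that **for every** $\mathcal D$,*
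$$\mathrm{err}(\mathcal A',\mathcal D)\le\mathrm{err}(\mathcal A,\mathcal D)+P2^{-\lambda}.$$
*If no input has probability above $2^{-3\lambda}$ under $\mathcal D$, then also*
$$\mathrm{expo}(\mathcal A',\mathcal D)\le P\cdot\big(\beta_\lambda(\mathcal A,\mathcal D)+2^{-\lambda}\big).$$
*For such $\mathcal D$, we have $\beta_\lambda\le2e^{\varepsilon}4^{-\lambda}+\delta$ if $\mathcal A$ is $(\varepsilon,\delta)$-differentially private. The same holds with $\varepsilon=0$ if on $\mathcal D$ it returns one fixed output with probability $1-\delta$.*

Some entropy assumption is needed, since a likely input can be guessed without seeing anything. The theorem covers, for example, Gaussian elimination on uniform inputs and the private parity learner of Kasiviswanathan et al. (2011).

Without an efficient learner, the first $n$ bits of the target can still be learned at no cost:

**Theorem 1b (upper bound for $\mathsf{fbGD}$).** *For every separated class of $2^d$ functions and every integer $1\le\lambda\le n/10$, there is an $\mathsf{fbGD}$ method $\mathcal A$ of size $P=\mathrm{poly}(n,d)$ such that for every $c$ in the class,*
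$$\mathrm{err}(\mathcal A,\mathcal D_c)\le P2^{-\lambda},\qquad \mathrm{expo}(\mathcal A,\mathcal D_c)\le\max\{d-n+6\lambda,\,0\}+P2^{-\lambda}.$$

The remaining bits must be paid for with examples:

**Theorem 1c (lower bound for $\mathsf{fbGD}$).** *For every $\delta\in(0,1)$ there is a constant $C$ such that, if $d\ge n+C\log s$, a random class has the following property with probability at least $1-2^{-n}$. **Every** $\mathsf{fbGD}$ or $\mathsf{bSGD}$ method of size at most $s$ admits an attack, not depending on the target, such that for a uniformly random target $c_j$,*
$$\Pr\Big[\text{the final population loss is at most }\tfrac1{50}\ \text{ and }\ |L\cap X(S)|<\tfrac{d-n}{C}\Big]\le\delta .$$

When batches are not reused, there is no free allowance:

**Theorem 1d (exposure of $\mathsf{bSGD}$).** *With probability at least $1-2^{-n}$ over a random class, **every** $\mathsf{bSGD}$ method $\mathcal A$ of size at most $s$ that learns the class satisfies*
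$$\frac1N\sum_{j}\mathrm{expo}(\mathcal A,\mathcal D_{c_j})\ge\frac d3-O(\log s).$$
*Furthermore, some $\mathsf{bSGD}$ method of size $\mathrm{poly}(n,d)$ learns the class with exposure at most $d+7$.*

For methods of polynomial size, the bounds match:

**Corollary 1.** *Let $\omega(\log n)\le d\le\mathrm{poly}(n)$. With high probability over a random class, the least exposure of a polynomial-size method that learns it, averaged over targets, is as follows.*

| | $d\le n-\omega(\log n)$ | $d\ge n+\omega(\log n)$ |
|---|---|---|
| $\mathsf{fbGD}$ | $n^{-\omega(1)}$ | $\Theta(d-n)$ |
| $\mathsf{bSGD}$ | $\Theta(d)$ | $\Theta(d)$ |

*In particular, if $d\ge2n$, any such method that uses $O(d)$ examples exposes a constant fraction of its training set.*

The use of random classes in Theorem 1c is hard to avoid. The proof of Theorem 1a needs only a small circuit for the learner. Proving the conclusion of Theorem 1c for an explicit class would therefore give a circuit lower bound for identifying its members from examples.

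**Proof Outline.** Section 4 introduces a model of exact sum queries, which $\mathsf{fbGD}$ implements without revealing anything further. In this model we evaluate circuits on hidden data, which yields Theorems 1a and 1b. Section 5 shows that information about a uniformly random function always comes with reconstructible examples, and transfers this to random classes by counting. This yields Theorems 1c and 1d. Complete proofs are in Appendices A–E.

## 4 The Sum Query Model

A *sum method* with parameters $(T,B,M)$ has a public random seed and a fixed sample of $M$ examples. Round $t\le T$ has a type $j_t\in\{1,2\}$, fixed in advance. In that round the method uses the seed and the earlier responses to choose $\psi_t:\mathcal X\to\{0,\dots,B\}$, and receives
$$v_t=\sum_{i=1}^M(1+j_ty_i)\,\psi_t(x_i).$$
It finally outputs a predictor with dyadic values in $[0,1]$. Its *transcript* consists of the seed, the responses and $\sum_iy_i$.

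This is a variant of the $\mathsf{fbSQ}$ model of AKMSS. We adapt their clocked simulation so that we can account for everything the weights record.

**Lemma 1 (sum methods to $\mathsf{fbGD}$).** *A sum method with an $r$-bit seed is simulated exactly by $T$ steps of $\mathsf{fbGD}$ on the same sample, with $\rho=1/(16BM)$ and $p=r+6T$. The trajectory is a function of the transcript. If the queries and the predictor are computable in time $\mathrm{TIME}$, the same holds for an $\mathsf{fbGD}^\sigma_{\mathsf{NN}}$ method with $p=\mathrm{poly}(n,r,T,B,M,\mathrm{TIME})$.*

Now let $F(z_1,\dots,z_m;R_0,R')$ be computed by a NAND circuit with $W$ nodes, inputs included. Here $R_0$ is public randomness and $R'$ consists of coins that should stay secret. Let the fingerprint $h$ be any efficiently computable function determined by $R_0$ such that
$$\Pr[x\ne x',\ h(x)=h(x')]\le2^{-\lambda}$$
for independent inputs $x,x'$ from $\mathcal D$. The *ideal view* consists of $R_0$, the tags of $z_1,\dots,z_m$, and the value of $F$.

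**Lemma 2 (hidden evaluation).** *There is a sum method, not depending on $\mathcal D$, whose parameters and runtime are $\mathrm{poly}(W,n,\lambda)$ and which has the following properties for $\eta=\mathrm{poly}(W)2^{-\lambda}$. Its sample can be ordered as $z_1,\dots,z_M$, and coins $R'$ can be defined, so that the $z_i\sim\mathcal D$ and the uniform strings $R_0,R'$ are all independent, and:*

1. *Except with probability $\eta$, distinct inputs in the sample have distinct fingerprints, and the method obtains the ordered list of tags and $F(z_1,\dots,z_m;R_0,R')$.*
2. *Suppose no input has probability above $2^{-3\lambda}$. For every guess $G$ computed from the transcript, there is a guess $G'$ computed from the ideal view such that*
$$\Pr[G=x_i]\le e\Pr[G'=x_i]+\eta\quad(i\le m),\qquad\Pr[G=x_i]\le\eta\quad(i>m).$$

*Proof Sketch.* Fingerprints let a query address individual examples. Each gate is assigned a spare example, its *helper*, which derives secret masks by hashing its own input. To pass a bit $u$ to a helper, the sender contributes $u$ to a query while the helper contributes a mask $K$. The public sees $u+K$, and later queries evaluated at the helper can subtract $K$. See Appendix B. ∎

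Letting the receiver jam an additive channel is an idea from wiretap coding (Lai et al., 2008), and using the data's own entropy for privacy appears in Bhaskar et al. (2011). Additive randomized encodings (Halevi et al., 2023) also compute securely through sums. There, however, each party has private coins, whereas a per-example gradient is a deterministic function of the example and the public weights.

For Theorem 1b there is no small circuit to evaluate, so we appoint one example as a *judge*. We publish a linear sketch of about $n$ examples that leaves slightly fewer than $n$ bits undetermined, and deliver the missing bits secretly to the judge. A query evaluated at the judge can then recover these examples and name the target. Knowing the target, the observer can discard many candidates, but too many remain to determine any one example.

## 5 Extracting Samples from an Arbitrary Gradient Method

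Write $P_c$ for probabilities when the sample is drawn from $\mathcal D_c$. Let $\mu$ be the uniform measure on *all* Boolean functions, and let $Q=\mathbb E_{c\sim\mu}P_c$. If $c$ and $c'$ differ on a set $\Delta$, a sample that avoids $\Delta$ is equally likely under both. So for every event $E$,
$$P_{c'}[E]\ \ge\ P_c[E]\Big(1-\sum_{x\in\Delta}P_c[x\in X(S)\mid E]\Big).\tag{2}$$
Thus an observation that makes no input likely to be in the sample has a likelihood that varies slowly with the target. By the logarithmic Sobolev inequality, such a likelihood cannot concentrate on few targets. The difficulty is that the method is designed after the class is drawn, and needs to succeed only on that class.

**Threshold Trees.** A *threshold tree* is a binary decision tree on $\mathcal Z^m$ whose tests have the form $\sum_{i\in I}\phi(z_i)\ge0$, for arbitrary $I\subseteq[m]$ and $\phi:\mathcal Z\to\mathbb R$. With its initialization fixed, a gradient method is such a tree.

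**Lemma 3 (extraction from trees).** *For every $\delta\in(0,1)$ there is $C$ such that, if $d\ge n+C\log s$, the following holds with probability at least $1-2^{-n-1}$ over a random class. For every threshold tree of depth at most $s$ on $m\le s$ examples, with leaves labeled by indices $\hat\jmath$, there is a randomized map from leaves to lists $L$ of at most $m$ inputs such that, for a uniform target $c_j$,*
$$\Pr\big[\hat\jmath=j\ \text{ and }\ |L\cap X(S)|<(d-n)/C\big]\le\delta .$$

*Proof Sketch.* There are too many trees for a union bound, but a single path is described by $2^n\mathrm{poly}(s)$ bits. Along every path, a random class therefore behaves like $\mu$ until the likelihood ratio of the target reaches about $2^{d-n}$. We reveal the leaf gradually, so that this ratio at most doubles at each step, and stop when it reaches that level. An isoperimetric argument based on (2) shows that by then $\Omega(d-n)$ examples are exposed. See Appendix C. ∎

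**Fresh Batches.** For $\mathsf{bSGD}$ we can treat each step separately. One step of a method of size at most $s$ partitions $\mathcal Z^b$ according to the rounded gradient. Call this a *step partition* $\Pi$, and define
$$I_\Pi(c)=\sum_{v\in\Pi}P_c[v]\ln\frac{P_c[v]}{Q[v]},\qquad J_\Pi(c)=\sum_{v\in\Pi}P_c[v]\sum_xP_c[x\in X(S)\mid v]^2 .$$
The first quantity measures the information that the step gives about the target. The second is the expected number of inputs recovered by resampling the batch from its posterior.

**Lemma 4 (information costs examples).** *With probability at least $1-2^{-n-1}$ over a random class, every step partition $\Pi$ satisfies $I_\Pi(c_j)\le J_\Pi(c_j)+1/s$ for all but at most $512s^{11}$ indices $j$.*

The exceptional indices play the part of the few concepts that one query can eliminate in statistical query lower bounds (Blum et al., 1994). The proof is in Appendix D.

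## 6 Summary and Discussion

Sample extraction can be removed from the full-batch simulation of efficient learners, but it is an unavoidable part of simulating all learners. For random classes we determined the necessary amount up to constant factors and logarithmic terms. For full-batch GD it has a sharp threshold, located where the target takes as many bits to describe as one input.

The results have limits. The networks we build are highly artificial. They prevent reconstruction but not membership inference, since they publish fingerprints. Our attacks are not computationally efficient, and the attack in Theorem 1d, unlike that in Theorem 1c, is given the source distribution. Lemma 3 covers any fixed batch schedule and any update rule based on the rounded gradients, provided these gradients are observed. It does not cover methods that inject secret noise.

One case remains open: can $\mathsf{bSGD}$, which never revisits an example, simulate every *efficient* private learner with negligible exposure?

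## References

- E. Abbe, P. Kamath, E. Malach, C. Sandon, N. Srebro. On the power of differentiable learning versus PAC and SQ learning. NeurIPS, 2021. arXiv:2108.04190.
- E. Abbe, C. Sandon. On the universality of deep learning. NeurIPS, 2020.
- I. Attias, G. K. Dziugaite, M. Haghifam, R. Livni, D. M. Roy. Information complexity of stochastic convex optimization. ICML, 2024.
- R. Bhaskar, A. Bhowmick, V. Goyal, S. Laxman, A. Thakurta. Noiseless database privacy. ASIACRYPT, 2011.
- A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. STOC, 1994.
- F. Boenisch et al. Reconstructing individual data points in federated learning hardened with differential privacy and secure aggregation. arXiv:2301.04017, 2023.
- S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
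- G. Brown, M. Bun, V. Feldman, A. Smith, K. Talwar. When is memorization of irrelevant training data necessary for high-accuracy learning? STOC, 2021.
- Y. Dodis, R. Ostrovsky, L. Reyzin, A. Smith. Fuzzy extractors. *SIAM J. Comput.*, 2008.
- A. R. Elkordy, J. Zhang, Y. H. Ezzeldin, K. Psounis, S. Avestimehr. How much privacy does federated learning with secure aggregation guarantee? arXiv:2208.02304, 2022.
- V. Feldman, G. Kornowski, X. Lyu. Trade-offs in data memorization via strong data processing inequalities. arXiv:2506.01855, 2025.
- S. Halevi, Y. Ishai, E. Kushilevitz, T. Rabin. Additive randomized encodings and their applications. CRYPTO, 2023.
- S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova, A. Smith. What can we learn privately? *SIAM J. Comput.*, 2011.
- L. Lai, H. El Gamal, H. V. Poor. The wiretap channel with feedback: encryption over the channel. *IEEE Trans. Inf. Theory*, 2008.
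- A. Levi, Y. Dagan. A theoretical reduction from membership inference to reconstruction attacks against learners. arXiv:2611.11680, 2026.
- D. Pasquini, D. Francati, G. Ateniese. Eluding secure aggregation in federated learning via model inconsistency. CCS, 2022.
- J. Steinhardt, G. Valiant, S. Wager. Memory, communication, and statistical queries. COLT, 2016.
- M. Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. *Publ. Math. IHÉS*, 1995.
- L. Zhu, Z. Liu, S. Han. Deep leakage from gradients. NeurIPS, 2019.

## A Simulating Sum Methods with $\mathsf{fbGD}$: Proof of Lemma 1

**Frozen circuits.** As in AKMSS, we encode bits by outputs $\pm2$ of units whose pre-activations lie outside $[-3,2]$. An input bit $x_k$ is converted by the pre-activation $8x_k-4$. A NAND of units $o_1,o_2$ has pre-activation $4-2o_1-2o_2$. A seed bit is a unit with bias $\pm4$. A *control unit* has pre-activation $o+\frac32$ for a bit $o$, so it outputs $0$ or $2$. All these units lie in the interior of a flat piece of $\sigma$. No gradient reaches their incoming edges or passes through them.

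**One round.** Take $\gamma=1/16$. For round $t$ we add the units
$$\mathsf{clk}_t=\sigma(\kappa_t),\qquad\mathsf{mem}_t=\sigma(\kappa_t'+\theta_t\,\mathsf{qry}_t),\qquad\mathsf{gate}_t=\sigma\big(\tfrac14\mathsf{clk}_t+\tfrac14\mathsf{mem}_t-\tfrac12\mathsf{off}_t\big),$$
with initial weights $\kappa_t=\kappa'_t=1$ and $\theta_t=0$. The edge from $\mathsf{gate}_t$ to the output has weight $\omega_t=-4$ if $j_t=1$, and $\omega_t=-3$ if $j_t=2$.

Clock $t$ has *ticked* if $\mathsf{clk}_t\le1-3\gamma/8$. A frozen unit distinguishes this from $\mathsf{clk}_t=1$. The first round whose clock has not ticked is *active*. The control unit $\mathsf{off}_t$ outputs $0$ if round $t$ is active and $2$ otherwise.

The unit $\mathsf{qry}_t$ outputs $\psi_t(x)/(2B)$ if round $t$ is active and $1$ otherwise. Its pre-activation is an affine function of circuit bits, and is set to $-\frac12$ when the desired output is $0$. The circuit for it reads only $x$, the seed, the clocks and earlier memories, so the network is acyclic.

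**Dynamics.** We show by induction that round $t$ is active in step $t$, and that only six of its weights change in that step.

Before round $t$ is active, $\mathsf{gate}_t$ has pre-activation $-\frac12$. It outputs $0$ and is flat, so no weight of round $t$ receives a gradient.

When round $t$ is active, $\mathsf{gate}_t=\frac12$, and the network outputs $-1$ for type 1 and $-\frac12$ for type 2. The per-example gradient for $\theta_t$ is, respectively,
$$(1+y)\frac{\psi_t(x)}{2B}\qquad\text{or}\qquad\frac38(1+2y)\frac{\psi_t(x)}{2B}.$$
It is not clipped, and its average is $8\rho v_t$ or $3\rho v_t$. The other clipped gradients depend only on $y$:

- For $\kappa_t$ and $\kappa_t'$ they are equal, and lie in $\{\frac38,1\}$.
- For the two edges of weight $\frac14$ they equal $1$.
- For $\omega_t$ they lie in $\{-\frac14,-\frac12,-\frac34,-1\}$.
- For the edge leaving $\mathsf{off}_t$ and the edges entering $\mathsf{qry}_t$ they vanish, since $\mathsf{off}_t=0$ and $\theta_t=0$.

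No unit is at a breakpoint of $\sigma$, and every average is a multiple of $\rho$. So the valid rounding is unique, and the update is determined by $v_t$ and $\sum_iy_i$.

After the step, $\kappa_t=\kappa_t'\in[1-\gamma,1-3\gamma/8]$ and $\theta_t\in[-\gamma,0]$. The clock has ticked, and $\mathsf{gate}_t$ has pre-activation $\frac3{16}(\mathsf{clk}_t+\mathsf{mem}_t)-1\in(-1,0)$. Round $t$ never receives a gradient again.

**Reading the responses.** The number $k_t=(\mathsf{clk}_t-\mathsf{mem}_t)/(\gamma\rho)$ is $0$ through step $t$, and afterwards equals $8v_t$ or $3v_t$. Frozen units with pre-activations $8(k_t-k)+4$, for $k=1,\dots,1/\rho$, give it in unary.

Finally, we connect further control units to the output. They are $0$ until all clocks have ticked, and then supply the binary expansion of the predictor. During training their outgoing edges have zero gradient. Since $\sigma$ is the identity on $[0,1]$, the final network computes the predictor.

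For an efficient sum method this network has the stated size. In general we use circuits of arbitrary size, and treat all weights as constants except the seed biases and the six changing weights of each round. The resulting model is locally Lipschitz in its $r+6T$ parameters, hence almost everywhere differentiable. ∎

The construction also works unchanged if every round uses a fresh batch.

## B Hidden Evaluation: Proof of Lemma 2

We use the leftover hash lemma with side information (Dodis et al., 2008).

**Fact 1.** *Suppose $U$ takes each value with probability at most $q$, and $V$ takes at most $k$ values. Then $U$ can be guessed from $V$ with probability at most $qk$. If $H$ is drawn independently from a universal hash family with $\ell$ output values, then $(H,V,H(U))$ is within total variation distance $\frac12\sqrt{qk\ell}$ of $(H,V,\text{uniform})$.*

Let $M\le2W$ be $m$ plus the number of coins and gates, and let $B_0\in[2W,4W)$ be a power of two. The seed contains $R_0$, a uniform permutation of $[M]$, and independently drawn pairwise independent hash functions $H_i:\mathcal X\to\{0,\dots,B_0-1\}^2$ for $m<i\le M$. The permutation can be generated from polynomially many bits with error $2^{-\lambda}$, which we absorb in $\eta$.

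**Step 1: tags.** Asking the same indicator query in both types gives the number of examples of each label that satisfy it. We extend the fingerprint prefixes present in the sample one bit at a time, as in the prefix search of AKMSS. This finds the multiset of tags in $O(M\lambda)$ rounds, and all responses are functions of that multiset.

Sort the examples by tag, breaking ties at random, and apply the permutation. Call the result $z_1,\dots,z_M$. This is a uniformly random ordering of the sample, so the $z_i$ are i.i.d. and independent of $R_0$ and the $H_i$. The method knows their tags. Given all these variables, the law of the permutation depends only on the ordered tags.

**Step 2: roles.** Assign the indices $i>m$ to the coins and gates as helpers. A coin is the lowest bit of its helper's $H_i(x_i)$. Since $H_i(x)$ is uniform for every fixed $x$, the coins are uniform and independent of the sample and $R_0$. A gate's helper uses the two components of $H_i(x_i)$ as masks, one for each incoming wire.

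The *holder* of a coin or gate is its helper. The holder of a bit of $z_i$ is $i$, and the holder of a bit of $R_0$ is $1$. We maintain the invariant that the value of each processed node is an efficiently computable function of its holder's input, the seed and the earlier responses. This is true initially because the labels are public.

**Step 3: gates.** Let $\chi_i=\sum_{k:\,h(x_k)=h(x_i)}(1+y_k)$, a known positive integer. Process the gates in topological order. For a wire from holder $i$ to helper $i'$, let $u(\cdot)$ be the function given by the invariant, and let $K(\cdot)$ be the corresponding component of $H_{i'}$. Ask the type 1 query
$$\psi(x)=\chi_{i'}\,u(x)\,\mathbb 1\{h(x)=h(x_i)\}+\chi_i\,K(x)\,\mathbb 1\{h(x)=h(x_{i'})\},$$
whose values are at most $B=2MB_0$.

Except with probability $M^22^{-\lambda}$, distinct inputs in the sample have distinct fingerprints. The response is then $\chi_i\chi_{i'}\big(u(x_i)+K(x_{i'})\big)$, even if inputs repeat. So $u(x_i)$ can be computed from the response and $x_{i'}$, which preserves the invariant. The output bits are published by the same kind of query without a mask. This proves part 1.

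**Secrecy.** At an additive cost of $M^22^{-\lambda}$, we analyze the run in which all responses are given by the formulas above. Its transcript is a randomized function of $R_0$, the $H_i$, the tags, the sums $u+K$, and the value of $F$.

For $i>m$, condition on $R_0$, the hash functions and the other examples. The transcript then depends on $z_i$ only through its tag and $H_i(x_i)$. By Fact 1, $\Pr[G=x_i]\le2^{\lambda+1}B_0^2\,2^{-3\lambda}$.

For $i\le m$, replace the secret $H_k(x_k)$ of each helper by an independent uniform value. By Fact 1, with the helper's tag as side information, this costs at most $MB_02^{-\lambda}$ in total. Now condition on everything except the masks, which fixes all wire values. The at most $2W$ sums $u+K$ are independent, and each is uniform on $B_0$ of the $B_0+1$ values in $\{0,\dots,B_0\}$. Their joint law is therefore at most $(1+1/B_0)^{2W}\le e$ times the uniform law.

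Let $G'$ sample the $H_k$ and the helpers' tags, sample the sums uniformly, assemble a transcript using the ideal view, and run $G$. This gives part 2. ∎

## C Threshold Trees: Proof of Lemma 3

Let $c^x$ denote $c$ with its value at $x$ flipped, and let $\mathrm{Ent}(u)=\mathbb E[u\ln u]-\mathbb E[u]\ln\mathbb E[u]$. We use Gross's logarithmic Sobolev inequality (Boucheron et al., 2013, Theorem 5.1).

**Fact 2.** *For every real function $g$ on $\{0,1\}^{\mathcal X}$, we have $\mathrm{Ent}_\mu(g^2)\le\mathbb E_\mu\sum_x\big(g(c)-g(c^x)\big)_+^2$.*

Set
$$\alpha=\frac\delta4,\qquad K=2^{n+6}s^5,\qquad\Lambda=\frac{\alpha N}{3K},\qquad\Gamma=\ln\frac{\alpha\Lambda}{4s^2},\qquad a=\frac{\alpha^3\Gamma}{32}.$$
Then $\Gamma=(d-n)\ln2-7\ln s-O_\delta(1)$. For large enough $C$ we have $\Gamma>0$, $\Lambda>1$, $2e^{-a/16}\le\alpha$ and $a/4\ge(d-n)/C$.

**Step 1: revealing the leaf gradually.** Fix a tree and let $\ell=m(n+1)\le s^2$. Every $Q[S]$ is either $0$ or $2^{-mn-|X(S)|}$, hence a multiple of $2^{-\ell}$. Going from left to right, assign to each leaf $v$ a block of $2^\ell Q[v]$ consecutive strings of $\{0,1\}^\ell$. Given $S$, let $\xi$ be uniform in the block of its leaf. Then $\xi$ determines the leaf, and $\xi$ is uniform under $Q$.

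For a string $\omega$ of length $t\le\ell$, let
$$k_\omega(S)=\Pr[\xi\text{ begins with }\omega\mid S],\qquad u_\omega(c)=2^t\sum_Sk_\omega(S)P_c[S].$$
Then $\mathbb E_\mu u_\omega=1$, $u_\emptyset=1$ and $u_\omega=\frac12(u_{\omega0}+u_{\omega1})$. Along the prefixes of a uniform string, $u_\omega(c)$ is thus a nonnegative martingale that at most doubles at each step.

**Step 2: quiet targets are rare.** For a distribution $\nu$ on samples, write $\nu_x=\nu[x\in X(S)]$. Call $c$ *quiet* for $\xi\in\{0,1\}^\ell$ if there are a prefix $\omega$ of $\xi$ and a distribution $\nu$ such that
$$\nu[S]\le\frac{2^{|\omega|}k_\omega(S)P_c[S]}{\alpha\Lambda}\ \text{ for all }S,\qquad\sum_x\nu_x^2\le\frac a\alpha.\tag{3}$$
Let $W_\xi$ be the set of quiet functions. We claim that for uniform $\xi$,
$$\mathbb E_\xi\,\mu(W_\xi)\le\frac{8a}{\alpha^2\Gamma\Lambda}=\frac{\alpha}{4\Lambda}.\tag{4}$$

Let $U_\xi$ be the set of $c$ with $u_\omega(c)\ge\alpha\Lambda/2$ for some prefix $\omega$ of $\xi$. Markov's inequality and a union bound over prefixes give $\mu(U_\xi)\le2(\ell+1)/(\alpha\Lambda)\le e^{-\Gamma}$ for every $\xi$. The maximal inequality for nonnegative martingales gives $\mathbb E_\xi\,\mu(U_\xi)\le2/(\alpha\Lambda)$.

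Fix $\xi$ with $W_\xi\neq\emptyset$, and choose a pair $(\omega^c,\nu^c)$ satisfying (3) for each $c\in W_\xi$. In the spirit of Talagrand's (1995) convex distance, define
$$g(c')=\max_{c\in W_\xi}\Big(\frac12-\sum_{x:\,c'(x)\ne c(x)}\nu^c_x\Big)_+ .$$
Note that $g=\frac12$ on $W_\xi$.

Suppose $g(c')>0$, with maximizer $c$. The samples that avoid the points where $c$ and $c'$ differ have $\nu^c$-mass at least $\frac12$, and they are equally likely under $P_c$ and $P_{c'}$. Summing the first condition of (3) over them gives $u_{\omega^c}(c')\ge\alpha\Lambda/2$. So $g$ is supported on $U_\xi$. Moreover, flipping $c'$ at $x$ decreases $g$ by at most $\nu^c_x$. Jensen's inequality and Fact 2 now give
$$\tfrac14\mu(W_\xi)\,\Gamma\ \le\ \mathbb E_\mu[g^2]\,\ln\frac1{\mu(U_\xi)}\ \le\ \mathrm{Ent}_\mu(g^2)\ \le\ \frac a\alpha\,\mu(U_\xi).$$
Averaging over $\xi$ proves (4).

**Step 3: passing to the random class.** We count the sets $W_\xi$ over all trees and all $\xi$. For fixed $I$, a test is a homogeneous halfspace in $\mathbb R^{\mathcal Z}$ applied to one of at most $2^\ell$ histograms. By Sauer's lemma, there are at most $2^m(2^\ell+1)^{|\mathcal Z|}\le2^{2^{n+2}\ell}$ distinct tests. A root-to-leaf path, with its tests and answers, is therefore described by $2^{n+3}\ell s$ bits.

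The path to a leaf $v$ determines, for every $S$, whether the leaf of $S$ is to the left of $v$, equal to $v$, or to its right. It therefore determines the block of $v$. For every $\zeta$ in that block, it also determines the functions $S\mapsto\Pr[\xi<\zeta\mid S]$ and $S\mapsto\Pr[\xi\le\zeta\mid S]$. Hence $k_\omega$ is determined by $\omega$ and two paths, those for the first and last strings that extend $\omega$.

It follows that $W_\xi$ is determined by $m$, $\xi$ and $2(\ell+1)$ paths. These take at most $K$ bits in all, so there are at most $2^K$ such sets.

For a fixed set $W$, the count $Y=|\{j:c_j\in W\}|$ satisfies $\mathbb E e^Y\le e^{2N\mu(W)}$. By Markov's inequality and a union bound, except with probability $(2/e)^K\le2^{-n-1}$,
$$\frac1N|\{j:c_j\in W_\xi\}|\le2\mu(W_\xi)+\frac KN\qquad\text{for all trees and all }\xi.\tag{5}$$
Fix a class satisfying (5).

**Step 4: the attack.** At a leaf $v$ labeled $\hat\jmath$, let $\pi_x(v)=P_{c_{\hat\jmath}}[x\in X(S)\mid v]$, or $0$ if this is undefined. Put each $x$ in $L$ independently with probability $\pi_x(v)/2$. If more than $m$ inputs are chosen, return the empty list.

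Define the *score* as $\sum_{x\in X(S)}\pi_x(v)$. If the score exceeds $a$, then $m>a$. Since $\sum_x\pi_x(v)\le m$, Chernoff bounds then give $|L\cap X(S)|\ge a/4$ except with probability $e^{-a/16}+e^{-m/6}\le\alpha$.

Let $E$ be the event that $\hat\jmath=j$ and the score is at most $a$. It remains to show that $\Pr[E]\le3\alpha$. For the target $c=c_j$, let $\omega$ be the shortest prefix of $\xi$ with $u_\omega(c)\ge\Lambda$, if there is one. Its possible values form a prefix-free set, and $u_\omega(c)<2\Lambda$. We split $E$ into three cases.

*(i) There is no such prefix.* Then $P_c[\xi]<\Lambda2^{-\ell}$. Each $\xi$ has $\hat\jmath=j$ for only one $j$. Averaged over $j$, this case contributes at most $\Lambda/N$.

*(ii) $P_c[E\mid\omega]<\alpha$.* This case contributes at most $\alpha$.

*(iii) $P_c[E\mid\omega]\ge\alpha$.* We show that $c\in W_\xi$. Let $\nu$ be the law of $S$ given $E$ and $\omega$. The first condition of (3) holds because $P_c[E,\omega]\ge\alpha\Lambda2^{-|\omega|}$.

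For the second condition, consider a leaf $v$ with $P_c[E\mid v]>0$, so that its label is $j$. Put $\pi'_x(v)=P_c[x\in X(S)\mid v,E]$. Then $\pi'_x(v)\le\pi_x(v)/P_c[E\mid v]$, and so
$$\sum_x\pi_x'(v)^2\le\frac{\mathbb E[\text{score}\mid v,E]}{P_c[E\mid v]}\le\frac a{P_c[E\mid v]}.$$
Given the leaf, $S$ and $\xi$ are independent. Thus $\nu_x$ is the average of the $\pi'_x(v)$ with weights $P_c[v\mid\omega]\,P_c[E\mid v]/P_c[E\mid\omega]$. Convexity gives $\sum_x\nu_x^2\le a/P_c[E\mid\omega]\le a/\alpha$, as required.

Since $P_c[\omega]<2\Lambda2^{-|\omega|}$, case (iii) has probability at most $2\Lambda\Pr_{\xi\text{ uniform}}[c\in W_\xi]$. By (4) and (5), its average over $j$ is at most $\alpha+2\Lambda K/N$.

The three cases sum to at most $2\alpha+3\Lambda K/N=3\alpha$. ∎

## D Fresh Batches: Proof of Lemma 4

**The mean.** Fix $\Pi$, and let $u_v(c)=P_c[v]/Q[v]$ for cells with $Q[v]>0$. Then $\mathbb E_\mu u_v=1$. By (2) and $1-\sqrt{1-q}\le q$,
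$$\sqrt{u_v(c)}-\sqrt{u_v(c^x)}\le\sqrt{u_v(c)}\;P_c[x\in X(S)\mid v].$$
Applying Fact 2 to $\sqrt{u_v}$ gives $\mathbb E_\mu I_\Pi=\sum_vQ[v]\,\mathrm{Ent}_\mu(u_v)\le\mathbb E_\mu J_\Pi$.

**Concentration.** The laws $P_c$ and $P_{c^x}$ are within total variation distance $\theta=b2^{-n}$. We have
$$J_\Pi(c)=\max_{q}\ \mathbb E_{P_c}\Big[2\sum_{x\in X(S)}q_x(v)-\sum_xq_x(v)^2\Big],$$
where each $q(v)\in[0,1]^{\mathcal X}$ has sum at most $b$. The integrand lies in $[-b,b]$, so one flip changes $J_\Pi$ by at most $2b\theta$.

Next, $I_\Pi(c)$ equals $\mathbb E_{P_c}\ln(1/Q[v])$ minus the entropy of $v$ under $P_c$. Since $Q[v]\ge2^{-b(n+1)}$, one flip changes the first term by at most $\theta b(n+1)$. By Fano's inequality applied to an optimal coupling, it changes the entropy by at most $\theta b(n+1)+\theta\ln(e/\theta)$.

Altogether, one flip changes $I_\Pi-J_\Pi$ by at most $4s^32^{-n}$. McDiarmid's inequality over the $2^n$ values of $c$ gives
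$$\mu\{I_\Pi-J_\Pi>1/s\}\le\exp\big(-2^n/(8s^8)\big).$$

**The union bound.** One coordinate of the rounded gradient is determined by the signs of $\sum_i\phi(z_i)-k+\frac12$, over $S\in\mathcal Z^b$ and integers $|k|\le2^s$, for some $\phi\in\mathbb R^{\mathcal Z}$. By Sauer's lemma there are at most $2^{(s^2+s+3)(|\mathcal Z|+1)}$ such sign patterns. Since $p,b\le s$, there are at most $2^{16\cdot2^ns^3}$ step partitions.

Let $k_0=512s^{11}$. Using $d\le2^n/(16s^8)$, the probability that some step partition has $k_0$ exceptional indices is at most
$$2^{16\cdot2^ns^3}\Big(2^de^{-2^n/(8s^8)}\Big)^{k_0}\le e^{-16\cdot2^ns^3}\le2^{-n-1}.\qquad∎$$

## E Proofs of Theorems 1a to 1d

**Proof of Theorem 1a.** Apply Lemma 2 with $R_0=h$, and with $F$ the output of $\mathcal A$ on $z_1,\dots,z_m$ and coins $R'$. Return that predictor clipped to $[0,1]$, and implement the method by Lemma 1. Clipping does not increase the loss, and bounds it by $\frac12$. So part 1 of Lemma 2 gives the error bound.

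The trajectory is a function of the transcript, and an attack consists of at most $M$ guesses. By part 2, the exposure is at most $M^2(e\beta_\lambda+\eta)$.

If $\mathcal A$ is differentially private, replace $z_i$ by a fixed example in the input of $\mathcal A$ only. The view then depends on $z_i$ only through its tag, so by Fact 1 a guess of $x_i$ succeeds with probability at most $2^{\lambda+1-3\lambda}$. Undoing the replacement costs a factor $e^\varepsilon$ and an additive $\delta$. If $\mathcal A$ has a fixed output with probability $1-\delta$, substitute that output instead. ∎

**Proof of Theorem 1b.** Let $h(x)$ be the first $\lambda$ bits of $x$. Put $m_0=d+\lambda$ and $k=\min\{m_0,n-5\lambda\}$. The examples $z_1,\dots,z_k$ will stay hidden, and $z_{m_0+1}$ is the judge.

Let $U$ be the concatenation of $x_1,\dots,x_k$ with their fingerprints removed. It has $n_0=k(n-\lambda)>k+3\lambda$ bits, and we view it as an element of the field $\mathbb F_{2^{n_0}}$. Let $R_0$ be a uniform field element. Split the product $R_0U$ as $(U_{\rm pub},U_{\rm sec})$, where $U_{\rm sec}$ has $k+3\lambda$ bits. The *pad* consists of the $k+3\lambda$ bits of the judge's input that follow its fingerprint. It does not include the judge's last $\lambda$ bits.

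Apply Lemma 2, with $m=m_0+1$, to the efficiently computable function
$$F=\big(z_{k+1},\dots,z_{m_0},\ U_{\rm pub},\ U_{\rm sec}\oplus\text{pad}\big).$$
If $R_0\ne0$, the judge's input and the transcript determine $z_1,\dots,z_{m_0}$. We use $d$ further queries, supported on the judge's fingerprint, to publish the first index consistent with these examples, and we output that function. By (1) and Lemma 2, the method succeeds and this is the target, except with probability $\eta+3\cdot2^{-\lambda}$. Lemma 1 turns it into an $\mathsf{fbGD}$ method of polynomial size.

On success, the last $d$ responses are determined by the target and the tags, so an attack can supply them itself. By Lemma 2, it then suffices to bound guesses from the ideal view.

The judge's last $\lambda$ bits affect the ideal view only through its label. So its input is guessed with probability at most $2\cdot2^{-\lambda}$.

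Now fix $i\le k$ and condition on all fingerprints. The pair consisting of the judge's label and the pad takes each value with at most twice its uniform probability. At the cost of a factor 2 we may take this pair to be uniform, which makes $U_{\rm sec}\oplus\text{pad}$ independent of everything else.

Let $t_i$ be the last $\lambda$ bits of $x_i$. The map $U\mapsto U_{\rm pub}$ is a universal hash, and $U$ is uniform. Apply Fact 1 with side information $(y_1,\dots,y_k,t_i)$. It lets us replace $U_{\rm pub}$ by an independent string at a cost of
$$\tfrac12\sqrt{2^{-n_0}\cdot2^{k+\lambda}\cdot2^{n_0-k-3\lambda}}=2^{-\lambda-1}.$$
After this, only $y_i$ carries information about $t_i$, so $t_i$ is guessed with probability at most $2\cdot2^{-\lambda}$. In total, $x_i$ is guessed from the ideal view with probability at most $5\cdot2^{-\lambda}$.

Summing over the list entries and the examples, the exposure is at most $m_0-k+\mathrm{poly}(n,d)2^{-\lambda}$. Finally, $m_0-k=\max\{d-n+6\lambda,0\}$. ∎

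**Decoding the target.** For both lower bounds, threshold the final predictor at $\frac12$, and let $c_{\hat\jmath}$ be a nearest member of the class. Each mistake costs loss at least $\frac18$, so loss at most $\frac1{50}$ means classification error at most $0.16$. Members of a separated class disagree on at least $\frac38$ of the inputs. Hence loss at most $\frac1{50}$ implies $\hat\jmath=j$. By Markov's inequality, a method that learns the class achieves this loss with probability at least $\frac12$.

**Proof of Theorem 1c.** Condition on $w^{(0)}$. Each coordinate of a rounded gradient is found by binary search with $\lceil\log_2(2/\rho+1)\rceil$ threshold tests. The method is therefore a threshold tree of depth at most $s$, and the trajectory determines the leaf. Label each leaf by $\hat\jmath$ and apply Lemma 3. ∎

**Proof of Theorem 1d.** Fix a separated class satisfying Lemma 4, and condition on $w^{(0)}$. Let $\Pi_t$ be the partition used in step $t$. Let $\mathbf Q$ be the law of the trajectory when the batches are drawn independently from $Q$. Let $\mathbf P_j$ be its law when the batches are drawn from $P_{c_j}$ until the first step for which $j$ is exceptional, and from $Q$ from that step on. By the chain rule,
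$$\mathrm{KL}(\mathbf P_j\,\|\,\mathbf Q)\le\mathbb E\sum_tJ_{\Pi_t}(c_j)+1,$$
where the expectation is over the true run with target $c_j$.

Let $A_j$ be the event that $\hat\jmath=j$ or that $j$ is exceptional at some step. It has the same probability under $\mathbf P_j$ as in the true run. Every trajectory lies in at most $512s^{12}+1$ of the events $A_j$. Data processing and convexity of relative entropy give
$$\frac1N\sum_j\mathrm{KL}(\mathbf P_j\,\|\,\mathbf Q)\ \ge\ \Big(\frac1N\sum_j\mathbf P_j[A_j]\Big)\ln\frac N{512s^{12}+1}-\ln2 .$$
Averaging over $w^{(0)}$, we obtain $\frac1N\sum_j\mathbb E\sum_tJ_{\Pi_t}(c_j)\ge\frac{\ln2}2d-O(\log s)$.

For each $t$, the attack draws a batch $S'_t$ from $P_{c_j}$ conditioned on the observed cell of $\Pi_t$, and lists its inputs. Given the past, $\mathbb E|X(S'_t)\cap X(S_t)|=J_{\Pi_t}(c_j)$. The sum over $t$ overcounts $|L\cap X(S)|$ by at most the number of pairs of equal inputs in $S$, whose expectation is at most $s^22^{-n}\le1$. This proves the lower bound.

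For the upper bound, use the construction of Appendix A with fresh batches of size one. Ask the type 1 query $\psi(x)=2x+1$, reading $x$ as an integer. The response $(1+y)(2x+1)$ determines the example. By (1), $d+7$ examples give error below $1/100$, and the exposure cannot exceed their number. ∎

**Proof of Corollary 1.** Apply Theorem 1c with $\delta=\frac14$ and Theorem 1d, both with $s=n^{\omega(1)}$ growing slowly enough. Apply Theorem 1b with $\lambda=\lfloor\min\{n/10,\,|d-n|/6\}\rfloor$. ∎
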